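# Invariance, Sparsity, and Exchangeable Complexes: A de Finetti Theorem for Motif Densities of Controlled Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse networks of different sizes are often compared through motif frequencies divided by a power of the density. Sparse graphon models make these estimands independent of sample size, but other models can also do so in the limit. We determine every possible limit that grows at most exponentially in the clique counts of the motif. We assume either that each sample comes from an infinitely vertex-exchangeable model, which may change with size and may have any sparsity rate, or that the samples are arbitrary graphs with density $n^{-o(1)}$. In both cases the limits are, up to explicit constants, exactly the probabilities that an exchangeable random simplicial complex contains the cliques of the motif. This identifies the limit object sought by Bollobás and Riordan, whose conjecture that it is a graphon was disproved by Sah, Sawhney, Tidor and Zhao. It also shows that no finite list of motif densities forces a sparse network to have the remaining motif densities of an Erdős–Rényi graph. Examples show that neither the growth condition nor the condition on the samples can be dropped.

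## 1 Introduction

Investigators often observe several social networks and want to know what their generating processes have in common. The networks differ in size, and the larger ones are sparser. D'Amour and Airoldi argue that such a comparison is meaningful only if the target of estimation does not depend on the sample. They show that many likelihood methods fail this test. They then construct one class of processes in which a stable, conditionally independent component can be separated from the mechanism that produces sparsity.

Their argument raises a converse question. Suppose that we make no parametric assumption, and require only that our estimands be stable once density has been divided out. What must these estimands be describing?

For dense networks the answer is classical. If all motif frequencies stabilize, their limits are the probabilities of an infinite exchangeable graph, which is a mixture of graphons (Aldous, 1981; Lovász and Szegedy, 2006). This is the main justification for graphon models. The sparse graphon model multiplies a graphon by a vanishing factor $\rho_n$ (Bickel and Chen, 2009), and has no such justification.

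In this paper we prove the corresponding theorem for sparse binary networks, under a growth condition and one of two conditions on the samples. Stable estimands again describe an infinite exchangeable superpopulation. Its units, however, are groups of actors of every size.

### 1.1 A running example: transitivity that no graphon explains

Give each of $n$ actors $d$ independent fair signs $x_{i1},\dots,x_{id}$. Given the signs, connect each pair $ij$ independently with probability

$$\rho_n\prod_{\ell=1}^d(1+\varepsilon x_{i\ell}x_{j\ell}).$$

Let $\varepsilon\to0$ and $d\varepsilon^3\to\theta$, slowly enough that these probabilities are at most one. When we expand the product over the edges of a motif $H$, only subgraphs with all degrees even survive. So the probability of seeing $H$ on specified actors, divided by $\rho_n^{e(H)}$, is

$$\big(1+\varepsilon^3\,\#\{\text{triangles of }H\}+O(\varepsilon^4)\big)^d\longrightarrow \exp\big(\theta\,\#\{\text{triangles of }H\}\big).$$

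Every estimand stabilizes. The edge and four-cycle estimands both tend to one, so the only candidate graphon is the constant one. Yet the triangle estimand tends to $e^\theta$. Thus $\theta$ is comparable across sample sizes, although it is not a feature of any fixed graphon. This is a variant of the example of Sah et al. (2021).

### 1.2 Contributions

In Section 2 we state an asymptotic invariance criterion for motif estimands. In Section 3 we introduce *clique models*, which attach a latent variable and a bounded weight to every finite group of actors. We show that every clique model is a limit of models with purely pairwise interactions.

Section 4 contains the main result, Theorem 1. Under the growth condition (G), clique models give all the invariant limits of exchangeable models at any sparsity rate. They also give all the invariant limits of arbitrary graphs with $\rho_n=n^{-o(1)}$. Section 5 proves the harder direction, in which the latent structure must be recovered from motif counts alone.

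### 1.3 Related work

Normalized motif frequencies are the basis of the method of moments of Bickel et al. (2011). Bollobás and Riordan (2009) studied their limits for graphs with density $n^{-o(1)}$. They conjectured that limits bounded by $c^{e(H)}$ come from bounded graphons, and proved partial results, in particular for triangle-free motifs. Sah et al. (2021) disproved the conjecture with a tensor-power construction whose limit is the case $\theta=-1$ above. They conjectured in turn that no finite family of motifs is "sparse forcing". Theorem 1 classifies all limits under the Bollobás–Riordan bound, and under a weaker one. To our knowledge no classification was previously available. Corollary 2 proves the sparse forcing conjecture.

Other theories of sparse limits answer different questions. Convergence in cut distance (Borgs, Chayes, Cohn and Zhao, 2019) does not by itself control motif frequencies. Graphex models (Caron and Fox, 2017; Veitch and Roy, 2015; Borgs, Chayes, Cohn and Veitch, 2019) rescale the number of actors, where we rescale the probability of a tie.

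Our proofs use several existing ideas. Section 3 iterates the tensor-power device of Sah et al., using the sign expansion of lattice gauge theory (Wegner, 1971). Section 5 uses the ultraproduct approach to dense hypergraphs of Elek and Szegedy (2012) and the octahedral norms of Gowers (2007). Families of measures indexed by graphs, with a Markov property, appear in Kunszenti-Kovács et al. (2024). Towsner (2018) and Conlon et al. (2015) use octahedral norms in sparse settings, where they assume a host whose motif counts are those of a random graph. We assume only upper bounds on motif counts. Lemmas 2 and 4 take the place of the host assumption.

## 2 Framework and Preliminaries

### 2.1 An invariance criterion for motif estimands

Motifs are finite simple graphs. A graph $H$ has vertex set $V(H)$, with $v(H)$ vertices and $e(H)$ edges. We write $H[B]$ for an induced subgraph and $\mathrm{Cl}(H)$ for the set of nonempty cliques. The graphs $K_r$, $K_{r,r}$ and $C_r$ are the complete graph, the complete bipartite graph and the cycle.

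Let $Y_n$ be a random graph on $n$ actors, and let $\rho_n\in(0,1]$ be a deterministic scale, such as its expected density. We do not require the samples to be nested. The *motif estimand* of $H$ is

$$\tau_n(H)=\rho_n^{-e(H)}\,\mathbb P\big(\text{a uniform injection }V(H)\to V(Y_n)\text{ sends edges to edges}\big).$$

**Criterion 1** (Asymptotic invariance). *For every $H$, the estimand $\tau_n(H)$ has a finite limit $\tau(H)$.*

We call $\tau$ the *profile* of the sequence at scale $\rho_n$.

**Remark 1.** The exact form of the criterion is a symmetry. Label the actors at random, and let $m\le n$ and $\rho_n\le\rho_m$. The law of a random graph is determined by its probabilities of containing each subgraph. Hence $\tau_m=\tau_n$ on motifs with at most $m$ vertices if and only if the following two graphs have the same law:

- $Y_n$ restricted to $m$ random actors;
- $Y_m$ with each tie kept independently with probability $\rho_n/\rho_m$.

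Criterion 1 thus says that, for fixed motifs, deleting actors at random is asymptotically equivalent to deleting ties at random.

### 2.2 Kernels

A *kernel* is a bounded symmetric measurable function $W\ge0$ on the square of a probability space. Put $t(H,W)=\mathbb E\prod_{ij\in E(H)}W(x_i,x_j)$, with the $x_i$ independent. Let $\mathcal L$ be the set of finite pointwise limits of the functions $t(\cdot,W)$.

By approximation with step functions, kernels on finite spaces give the same closed set $\mathcal L$. By taking tensor products of kernels, $\mathcal L$ is closed under multiplication. Its members are multiplicative over disjoint unions of motifs.

We will also use the following standard fact. If a random kernel has $\mathbb E\,t(K_2,W)=\mathbb E\,t(C_{2j},W)=1$ for some $j\geq 2$, then $W=1$ almost everywhere. Indeed, $t(C_{2j},W)$ is the sum of the $2j$-th powers of the eigenvalues, and the largest eigenvalue is at least $t(K_2,W)$.

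## 3 Clique Models

Let $U_J$, for finite $J\subset\mathbb N$, be independent uniform variables on $[0,1]$.

**Definition 1** (Clique model). A clique model is a sequence of bounded measurable functions $w_k\ge0$, for $k\ge2$. The function $w_k$ has arguments $(u_J)_{J\subseteq[k]}$ and is invariant under permutations of $[k]$. Put $w_K=w_{|K|}((U_J)_{J\subseteq K})$ and

$$\tau_w(H)=\mathbb E\prod_{K\in\mathrm{Cl}(H),\ |K|\ge2}w_K .$$

The model is *dissociated* if no $w_k$ depends on $u_\emptyset$.

Graphon models have $w_k=1$ for $k\ge3$. The running example has $w_3=e^\theta$ and all other weights equal to one.

**Definition 2** (Exchangeable complex). An exchangeable complex is a random family $\Delta$ of nonempty finite subsets of $\mathbb N$ that contains all singletons, is closed under taking nonempty subsets, and has a law invariant under permutations of $\mathbb N$.

We use the Aldous–Hoover–Kallenberg theorem in the following form (Kallenberg, 2005, Theorem 7.22). An exchangeable array of indicators indexed by finite sets $K$ has the law of $f_{|K|}((U_J)_{J\subseteq K})$, for some symmetric measurable functions $f_k$ with values in $\{0,1\}$.

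Our first result says that pairwise interactions can imitate group interactions of every order.

**Proposition 1.** *If $w$ is dissociated, then $\tau_w\in\mathcal L$. For any clique model, $\tau_w$ is a pointwise limit of finite convex combinations of functions $t(\cdot,W)$.*

*Proof.* It suffices to approximate $\tau_w$ on motifs with at most $N$ vertices, so we may set $w_k=1$ for $k>N$. Average each remaining $w_k$ over the cubes of a fine grid and add a small positive constant. This changes the values in question arbitrarily little. We may now take the latent variables to be finite-valued. Conditioning on $U_\emptyset$ gives a finite mixture of dissociated models.

Say that a dissociated model has *order $r$* if its latent variables are finite-valued, its weights are positive, and $w_k=1$ for $k>r$. In such a model a variable $U_K$ with $|K|=r$ occurs in only one factor, and can be averaged out. In particular, a model of order two is a kernel. It remains to show that, for $k\ge2$, a model of order $k+1$ is a pointwise limit of models of order $k$.

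After averaging, $\log w_{k+1}$ is a function of finitely many finite-valued variables, indexed by proper subsets of $[k+1]$. It is therefore a finite sum of products $\prod_{i=1}^{k+1}g_i$, where $g_i$ involves only subsets of $[k+1]\setminus\{i\}$. Since it is symmetric, it is also the sum of the averages of these products over permutations of $[k+1]$. Fix one product, and let $\gamma_K$ be this average evaluated on a $(k+1)$-set $K$.

Give each vertex an independent uniform colour in $[k+1]$, and give each $(k-1)$-set $J$ an independent fair sign $s_J$. Let $e$ be a $k$-set. If its colours are exactly $[k+1]\setminus\{i\}$, let $g_e$ be $g_i$ evaluated on the latent variables of $e$, with vertices identified with their colours. Otherwise let $g_e=0$. Averaging over colours gives

$$\mathbb E\Big[\prod_{e\subset K,\,|e|=k}g_e\,\Big|\,U\Big]=q\gamma_K,\qquad q=\frac{(k+1)!}{(k+1)^{k+1}}.$$

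For small $\varepsilon>0$, define the positive weight

$$h_e=1+\varepsilon g_e\prod_{J\subset e,\,|J|=k-1}s_J .$$

Expand the product of the $h_e$ over the $k$-cliques of $H$. A family of $k$-sets survives averaging over the signs only if it covers every $(k-1)$-set an even number of times.

If such a family contains $e$, then it contains a further set $e-i+y_i$ for each $i\in e$, and so has at least $k+1$ members. Suppose it has exactly $k+1$. The set $e-i-j+y_i$ can be covered a second time only by $e-j+y_j$, so all the $y_i$ agree. The family then consists of the $k$-subsets of a $(k+1)$-set, which is a clique because $k\geq2$. Hence

$$\mathbb E\Big[\prod_{e\in\mathrm{Cl}(H),\,|e|=k}h_e\,\Big|\,U\Big]=1+q\varepsilon^{k+1}\sum_{K\in\mathrm{Cl}(H),\,|K|=k+1}\gamma_K+O_H(\varepsilon^{k+2}).$$

Multiply $w_e$ by $\lfloor q^{-1}\varepsilon^{-k-1}\rfloor$ versions of $h_e$, each with fresh colours and signs. As $\varepsilon\to0$, the conditional expectation of the new factors tends to $\exp(\sum_K\gamma_K)$, uniformly in $U$. Do this independently for each product in $\log w_{k+1}$, and then set $w_{k+1}=1$. The resulting models have order $k$ and the required limit. ∎

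## 4 Main Result: Representation Theorem

Given constants $c_2,c_3,\ldots\in(0,\infty)$, put

$$c(H)=\prod_{K\in\mathrm{Cl}(H),\ |K|\ge2}c_{|K|}.$$

The Bollobás–Riordan bound $c_2^{e(H)}$ is the case $c_3=c_4=\dots=1$.

**Theorem 1** (Representation theorem). *Let $\rho_n\to0$, and let $\tau$ be a function on isomorphism classes of motifs such that*

*(G) $\ 0\le\tau(H)\le c(H)$ for every $H$.*

*The following are equivalent.*

*(a) $\tau$ is the profile at scale $\rho_n$ of a sequence in which each $Y_n$ is the restriction of an infinite vertex-exchangeable graph, whose law may depend on $n$.*

*(b) There is an exchangeable complex $\Delta$ such that, for every $H$ with vertices in $\mathbb N$,*

$$\tau(H)=c(H)\,\mathbb P\big(\mathrm{Cl}(H)\subseteq\Delta\big).$$

*(c) $\tau=\tau_w$ for a clique model with $w_k\le c_k$ for all $k$.*

*If in addition $\rho_n=n^{-o(1)}$, these are equivalent to:*

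*(d) $\tau$ is the profile at scale $\rho_n$ of some sequence of random graphs.*

*In that case, $\tau$ is the profile of a deterministic sequence if and only if (c) holds with a dissociated model.*

The main step is the following proposition, which we prove in Section 5.

**Proposition 2.** *If $\tau\in\mathcal L$ and $\tau(H)\le1$ for all $H$, then there is an exchangeable complex with $\tau(H)=\mathbb P(\mathrm{Cl}(H)\subseteq\Delta)$ for all $H$.*

*Proof of Theorem 1.* **(b) implies (c).** Represent the indicators of $\Delta$ by functions $f_k$, and take $w_k=c_kf_k$.

**(c) implies (a), and hence (d).** Proposition 1 gives random kernels $W^{(j)}$, bounded by constants $b_j$, with $\mathbb E\,t(H,W^{(j)})\to\tau(H)$. Let $j(n)\to\infty$ so slowly that $\rho_nb_{j(n)}\le1$ for large $n$. Draw $Y_n$ from the graphon $\rho_nW^{(j(n))}$. Then $\tau_n(H)=\mathbb E\,t(H,W^{(j(n))})$.

**(a) implies (b), and so does (d) when $\rho_n=n^{-o(1)}$.** Under (a), let $W_n$ be the random graphon that generates $Y_n$, divided by $\rho_n$. Under (d), let $W_n$ be the adjacency matrix of $Y_n$ divided by $\rho_n$. In the second case, allowing noninjective maps changes the normalized frequency by at most $v(H)^2/(n\rho_n^{e(H)})$, which tends to zero. So in both cases $\mathbb E\,t(H,W_n)\to\tau(H)$.

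Applying this to $q$ disjoint copies of $H$ gives $\lim\mathbb E\,t(H,W_n)^q\le c(H)^q$. Along a subsequence, $t(\cdot,W_n)$ therefore converges in law to a random element $T$ of $\mathcal L$. The moment bounds give $\mathbb ET=\tau$ and $T\le c$ almost surely.

Proposition 1, with constant weights $1/c_k$, shows that $1/c\in\mathcal L$. Hence $T/c\in\mathcal L$, and Proposition 2 applies to it. The functions $H\mapsto\mathbb P(\mathrm{Cl}(H)\subseteq\Delta)$ form a compact convex set, because the laws of exchangeable complexes do. This set contains $T/c$ almost surely, so it contains the mean $\tau/c$.

**Deterministic sequences.** Let $\rho_n=n^{-o(1)}$. The profile of a deterministic sequence lies in $\mathcal L$, so it is multiplicative. In (c), the conditional value of $\tau_w(H)$ given $U_\emptyset$ then has variance $\tau(H\sqcup H)-\tau(H)^2=0$. Fixing a typical value of $U_\emptyset$ gives a dissociated model.

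Conversely, for a dissociated model the kernels $W^{(j)}$ can be taken deterministic. Disjoint sets of actors then induce independent subgraphs of $Y_n$. The normalized frequency of $H$ has variance $O(n^{-1}\rho_n^{-2e(H)})$, so it converges in probability to $\tau(H)$. A diagonal choice of realizations gives a deterministic sequence. ∎

**Remark 2.** The graphs $Y_n$ need not be restrictions of one stochastic process. Theorem 1 shows that their stable estimands are nevertheless parameters of one, namely $\Delta$.

### 4.1 Consequences for network models

The first consequence describes what a graphon model gets right.

**Corollary 1.** *Suppose $\tau$ satisfies the equivalent conditions of Theorem 1. There is a random kernel $W\le c_2$ such that $\tau(H)=\mathbb E\,t(H,W)$ for every triangle-free $H$. If $c_k=1$ for all $k\ge3$, then also $\tau(H)\le\mathbb E\,t(H,W)$ for every $H$.*

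*Proof.* Let $W$ be $w_2$ with the pair variable integrated out. Then $\mathbb E\prod_{e\in E(H)}w_e=\mathbb E\,t(H,W)$. The other factors of $\tau_w(H)$ are absent in the first case, and at most one in the second. ∎

Under the Bollobás–Riordan bound, a profile can thus have fewer triangles than its graphon predicts, but never more. Transitivity beyond what actor types explain requires $c_3>1$.

The second consequence concerns goodness of fit. Consider profiles of deterministic sequences with $\rho_n\to0$, $\rho_n=n^{-o(1)}$, and $\tau(H)\le c_2^{e(H)}$ for some $c_2$. A family $\mathcal F$ of motifs is *sparse forcing* if every such profile that equals one on $\mathcal F$ equals one everywhere. For dense graphs, $K_2$ and $C_4$ suffice (Chung et al., 1989).

**Corollary 2.** *No family with bounded clique number is sparse forcing. In particular, no finite family is. A family that contains $K_2$ and $C_4$ is sparse forcing if and only if its clique numbers are unbounded.*

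*Proof.* Suppose $r\ge3$ exceeds every clique number in $\mathcal F$. Take $w_r=0$ and all other weights equal to one. By Theorem 1 this gives the profile of a deterministic sequence. It equals one on $\mathcal F$ and zero on $K_r$.

Now suppose $\tau=1$ on a family that contains $K_2$ and $C_4$ and has unbounded clique numbers. Represent $\tau$ with $w_k\le1$ for $k\ge3$. The kernel of Corollary 1 is $W=1$. Given $r\ge3$, choose $F\in\mathcal F$ with an $r$-clique $K$. Drop all factors of $\tau_w(F)$ except $w_K$ and the edge weights, and integrate out the pair variables of the edges outside $K$. This gives

$$1=\tau(F)\le\mathbb E\Big[w_K\prod_{e\subset K,\,|e|=2}w_e\Big]\le\mathbb E\prod_{e\subset K,\,|e|=2}w_e=1 .$$

So $w_K=1$ almost surely on the event that all edges of $K$ have positive weight. This holds for every $r\geq3$, and hence $\tau(H)=t(H,W)=1$ for all $H$. ∎

The theorem also has a form that applies to a single finite network.

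**Corollary 3.** *For all $N$, $\eta>0$ and $(c_k)$ there is an $L$ with the following property. Let $G$ have $n\ge L$ vertices, and let $n^{-1/L}\le\rho\le1$. Suppose that the normalized frequency of $H$ in $G$ is at most $c(H)$ whenever $v(H)\le L$. Then some clique model with $w_k\le c_k$ matches these frequencies to within $\eta$ for all $H$ with $v(H)\le N$.*

*Proof.* Otherwise take counterexamples with $L\to\infty$. Noninjective maps are negligible for each fixed motif, so along a subsequence the normalized frequencies converge to some $\tau\in\mathcal L$ with $\tau\le c$. Apply Proposition 2 to $\tau/c$. This writes $\tau$ as $\tau_w$ with $w_k\le c_k$, a contradiction. ∎

### 4.2 Example: The assumptions cannot be dropped

**The growth condition.** On $\{\pm1\}^2$ consider the kernel $1+\varepsilon(x_1y_1-x_2y_2)$. The triangle terms cancel, so its density on $H$ is $1+2\varepsilon^4\#\{\text{four-cycles of }H\}+O(\varepsilon^5)$. Tensor powers show that

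$$\tau(H)=\exp\big(\#\{\text{four-cycles of }H\}\big)$$

lies in $\mathcal L$, and so it satisfies (a). It has $\tau(K_2)=\tau(C_6)=1$ and $\tau(C_4)>1$. By Section 2.2, it does not agree with any random kernel even on triangle-free motifs. So it is not given by a clique model.

**The rate condition in (d).** Let $\rho_n=n^{-a}$ with $a>0$, and fix an integer $r>\max(2,2/a)$. Draw $G(n,\rho_n)$, and replace it by the empty graph if it contains $K_{r,r}$.

Condition on a specified copy of a $K_{r,r}$-free motif $H$. A copy of $K_{r,r}$ needs at least one further edge, and at least $jr/2$ further edges if it uses $j$ new vertices. The expected number of copies is therefore $O(\rho_n+n\rho_n^{r/2})\to0$. So the profile is the indicator that $H$ is $K_{r,r}$-free.

This profile satisfies (G), and equals one on $K_2$ and $C_4$. If it came from a clique model, Corollary 1 would give $\tau(K_{r,r})=1$. Thus (d) fails to imply (c) at every polynomial rate.

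## 5 Recovering the Complex

We now prove Proposition 2. We first attach a limit measure to every motif. We then show that sets of actors that are not cliques carry no latent information of their own. Finally, we assemble the information carried by cliques into a complex.

### 5.1 Limit measures

Choose kernels $W_n$ on finite probability spaces $(\Omega_n,\pi_n)$ with $t(H,W_n)\to\tau(H)\le1$. For a graph $H$ with vertex set $V$, define a measure on $\Omega_n^V$ by

$$\mu_{H,n}(x)=\prod_{i\in V}\pi_n(x_i)\prod_{ij\in E(H)}W_n(x_i,x_j).$$

Given the other coordinates, a vertex $v$ is summed against the measure $\nu_v(y)=\pi_n(y)\prod_{i\sim v}W_n(x_i,y)$. Let $d_v$ be its total mass.

Fix a nonprincipal ultrafilter, and take all limits in $n$ along it. Let $X$ be the ultraproduct of the $\Omega_n$, and let $\mathcal B_V$ be the $\sigma$-field on $X^V$ generated by ultraproducts of subsets of $\Omega_n^V$. We use three standard facts about the Loeb construction (Loeb, 1975; Elek and Szegedy, 2012).

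- The limits of the $\mu_{H,n}$ extend to a measure $\mu_H$ on $\mathcal B_V$, of total mass $\tau(H)$.
- A uniformly bounded sequence of functions $f_n$ defines a measurable limit $f$, and $\mu_H(f)=\lim\mu_{H,n}(f_n)$.
- Every bounded measurable function agrees $\mu_H$-almost everywhere with such a limit, having the same bounds.

Here $\mu(f)$ denotes an integral. All functions on powers of $X$ will be bounded and measurable. A function has *scope* $B$ if it is measurable with respect to $\mathcal B_B$. It *omits* $j$ if it has a scope that does not contain $j$.

**Lemma 1.** *(i) If $S$ is an induced subgraph of $H$, the marginal of $\mu_H$ on $X^{V(S)}$ is at most $\mu_S$. Consequently the marginal of $f\mu_H$ on $X^{V(H)\setminus\{v\}}$ has a bounded density $M_vf$ with respect to $\mu_{H-v}$.*

*(ii) Let $I$ be an independent set of $H$, and let $S=H-I$. For $v\in I$ let $f_v$ have scope $V(S)\cup\{v\}$, and compute $M_vf_v$ in the subgraph induced by that set. Then*

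$$\mu_H\Big(\prod_{v\in I}f_v\Big)=\mu_S\Big(\prod_{v\in I}M_vf_v\Big).$$

*Proof.* The integral $\mu_{H-v,n}(d_v^q)$ is the density of the graph in which $v$ is replaced by $q$ nonadjacent copies. Its limit is at most one. For $q\ge p$ and $\eta>0$ we have $(d-1)_+^p\le\eta^p+(1+\eta)^{p-q}d^q$. Letting $q\to\infty$ and then $\eta\to0$ gives

$$\lim\mu_{H-v,n}\big((d_v-1)_+^p\big)=0\qquad\text{for every }p\ge1. \tag{1}$$

For the removal of one vertex, this gives (i) on the generating algebra, and hence on the $\sigma$-field. Induction gives (i) in general.

By (i), a function with scope $B$ may be represented by a sequence depending only on $x_B$, and the same sequence serves in every graph containing $H[B]$ as an induced subgraph. For such representatives, (ii) holds at each $n$ with $M_vf_v$ replaced by $\nu_v(f_{v,n})$. By (1), truncating this function at $\pm\sup|f_v|$ changes it by $o(1)$ in every $L^p$. The truncated sequence represents $M_vf_v$, and Hölder's inequality lets us pass to the limit. ∎

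### 5.2 Only cliques carry information

For $A\subseteq V(H)$, let $H^A$ be obtained by replacing each $j\in A$ by two nonadjacent copies $j^0,j^1$, called twins. Copies of adjacent vertices are adjacent. For $\omega\in\{0,1\}^A$, let $x^\omega$ consist of the coordinates of the vertices $j^{\omega_j}$ and of the vertices outside $A$. For nonempty $A$, define

$$O_{H,A}(\varphi)=\mu_{H^A}\Big(\prod_{\omega}\varphi(x^\omega)\Big)\ \ge0 .$$

Apply Lemma 1(ii) and the Cauchy–Schwarz inequality once for each $j\in A$, recalling that all total masses are at most one. This gives the usual two inequalities:

$$\Big|\mu_H\Big(\varphi\prod_{j\in A}g_j\Big)\Big|\le O_{H,A}(\varphi)^{2^{-|A|}}\quad\text{if }|g_j|\le1\text{ and }g_j\text{ omits }j, \tag{2}$$

$$\Big|\mu_{H^A}\Big(\prod_\omega\varphi_\omega(x^\omega)\Big)\Big|\le\prod_\omega O_{H,A}(\varphi_\omega)^{2^{-|A|}}. \tag{3}$$

Adding vertices to a graph restricts its coordinates to neighbourhoods of vanishing measure. This can reveal structure that was invisible before, as it does in Proposition 1. The next lemma shows that this happens only on cliques.

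**Lemma 2** (Inheritance). *Let $S$ be an induced subgraph of $H$, and suppose that $A\subseteq V(S)$ contains two nonadjacent vertices. If $\varphi$ has scope $V(S)$ and $O_{S,A}(\varphi)=0$, then $O_{H,A}(\varphi)=0$.*

*Proof.* Let $u,v\in A$ be nonadjacent. Double the other vertices of $A$ in both graphs, and replace $\varphi$ by the product of its copies. This reduces the lemma to the case $A=\{u,v\}$.

We show that $\mu_H(\varphi gh)=0$ whenever $g$ omits $v$ and $h$ omits $u$. Applying this with $H^{\{u,v\}}$ in place of $H$ then gives the lemma. We may assume that $|\varphi|\le1$ and $0\le g,h\le1$.

Let $S_m$ and $H_m$ have $m$ copies $u_a$ of $u$ and $m$ copies $v_b$ of $v$. Write $\varphi_{ab}$, $g_a$ and $h_b$ for the corresponding copies of the functions. We claim that

$$\mu_{S_m}\Big(\prod_{a,b\le m}(1+\varphi_{ab})\Big)=\tau(S_m)\le1. \tag{4}$$

Each nonconstant term of the expansion is some $\varphi_{ab}$ times factors that omit $u_a$ or $v_b$. Work at level $n$, and fix the coordinates $z$ of $S-u-v$. Let $o(z)\ge0$ be the integral of $\varphi_{11}\varphi_{12}\varphi_{21}\varphi_{22}$ against $\nu_u^{\otimes2}\otimes\nu_v^{\otimes2}$. Two applications of Cauchy–Schwarz bound the integral of the term over the copies of $u$ and $v$ by

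$$o(z)^{1/4}(d_ud_v)^{m-1/2}.$$

The integral of $o(z)$ tends to $O_{S,A}(\varphi)=0$, and all moments of $d_u$ and $d_v$ are bounded. So the term vanishes by Hölder's inequality, which proves (4).

The integrand in (4) is nonnegative, so Lemma 1(i) gives

$$\mu_{H_m}\Big(\prod_{a,b}(1+\varphi_{ab})\prod_ag_a\prod_bh_b\Big)\le1. \tag{5}$$

Now work in $H$ at level $n$, and fix the coordinates of $H-u-v$. Put $\alpha=\nu_u(g)\nu_v(h)$. Let $\bar\varphi$ be the mean of $\varphi$ under the probability measure proportional to $g\nu_u\otimes h\nu_v$, with $\bar\varphi=0$ if $\alpha=0$. By Jensen's inequality, applied twice, the integral in (5) over the copies of $u$ and $v$ is at least $\alpha^m(1+\bar\varphi)^{m^2}$.

The set $\{\alpha\ge\eta,\ \bar\varphi\ge\eta\}$ therefore has limiting measure at most $\eta^{-m}(1+\eta)^{-m^2}$. Since $m$ is arbitrary, this measure is zero. The same argument applies to $-\varphi$. Outside these two sets, $|\alpha\bar\varphi|\le\eta(1+\alpha)$. Also $\alpha\le d_ud_v$ is bounded in $L^2$. Letting $\eta\to0$ gives

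$$\mu_H(\varphi gh)=\lim\mu_{H-u-v,n}(\alpha\bar\varphi)=0. \qquad ∎$$

Say that $(S,A)$ has the *inverse property* if, whenever $O_{S,A}(\varphi)>0$, there are functions $g_j$ omitting $j$ such that $\mu_S(\varphi\prod_{j\in A}g_j)\ne0$. This property allows a factor in an integral to be replaced by factors with smaller scopes.

**Lemma 3** (Replacement). *Suppose that $B\subseteq V(S)$ contains two nonadjacent vertices and that $(S,B)$ has the inverse property. For $f$ with scope $V(S)$, let $\tilde f$ be its conditional expectation under $\mu_S$ given $\bigvee_{j\in B}\mathcal B_{V(S)\setminus\{j\}}$. Let $S$ be an induced subgraph of $H$, and let $g$ be a product of functions on $X^{V(H)}$, each omitting a vertex of $B$. Then*

$$\mu_H(fg)=\mu_H(\tilde fg).$$

*Moreover, $\tilde f$ is a limit in $L^1(\mu_H)$ of finite sums of products of functions with scopes $V(S)\setminus\{j\}$, $j\in B$.*

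*Proof.* The inverse property gives $O_{S,B}(f-\tilde f)=0$. Lemma 2 gives $O_{H,B}(f-\tilde f)=0$, and (2) gives the identity. The approximation holds in $L^1(\mu_S)$ by the definition of the $\sigma$-field, and in $L^1(\mu_H)$ by Lemma 1(i). ∎

For product measures, the inverse property is proved by fixing the coordinates $j^1$. That argument fails here, because those coordinates can be adjacent to the ones that remain. We instead remove one independent set at a time.

**Lemma 4** (Inverse theorem). *Every pair $(S,A)$ with $\emptyset\ne A\subseteq V(S)$ has the inverse property.*

*Proof.* Let $k$ be the chromatic number of $S[A]$, and let $s$ be the smallest size of a colour class in any proper $k$-colouring of $S[A]$. We use lexicographic induction on $(k,s)$, over all graphs $S$ at once. Put $R=V(S)\setminus A$. Suppose that $|\varphi|\le1$ and $O_{S,A}(\varphi)>0$.

*Case $k=1$.* Here $A$ is independent. At level $n$, put

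$$\Psi(x_R,x_A^1)=\int\prod_\omega\varphi(x^\omega)\prod_{j\in A}\nu_j(dx_j^0).$$

For each $x_R$, choose $x^1_A(x_R)$ to maximize $|\Psi|$. The measure of $x_A^1$ has total mass $\prod_jd_j$, and this product also bounds $|\Psi|$. By (1),

$$O_{S,A}(\varphi)\le\lim\mu_{S[R],n}\big(|\Psi(x_R,x_A^1(x_R))|\big).$$

After this substitution, each factor with $\omega\ne0$ omits some $j\in A$. So does the sign of $\Psi$. The right side therefore has the form $\mu_S(\varphi\prod_jg_j)$, as required.

*Case $k\ge2$.* Let $I$ be a colour class of size $s$, and let $A'=A\setminus I$. The graph $S'=S^{A'}$ has vertex set $D\cup I\cup R$, where $D$ consists of the twins. Put $\Phi=\prod_{\omega\in\{0,1\}^{A'}}\varphi(x^\omega)$. Then $O_{S',I}(\Phi)=O_{S,A}(\varphi)>0$. The first case gives

$$\mu_{S'}\Big(\Phi\prod_Bf_B\Big)\ne0, \tag{6}$$

where $B$ ranges over subsets of $D\cup I$ that do not contain $I$, and $f_B$ has scope $B\cup R$.

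Call $B$ *bad* if it contains a pair of twins. We eliminate the bad factors from (6) in decreasing order of $|B|$. Let $B$ be a largest bad set that remains. It has three properties.

- It contains two nonadjacent vertices, namely the twins.
- Every other factor of (6) omits a vertex of $B$. Each copy of $\varphi$ omits one of the twins, and any strict superset of $B$ is bad and has already been eliminated.
- The pair $(S'[B\cup R],B)$ has the inverse property, by induction. Indeed, $B\cap D$ inherits a proper colouring with $k-1$ colours, and $B\cap I$ is independent with fewer than $s$ elements.

By Lemma 3, we can replace $f_B$ by a single product of functions with scopes $(B\setminus\{j\})\cup R$ and keep (6) nonzero. Absorb these functions into the factors $f_{B\setminus\{j\}}$.

After finitely many steps no bad factor remains. Each remaining factor is a function of some $x^\omega$ and omits a vertex of $I$. Thus (6) becomes

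$$\mu_{S^{A'}}\Big(\prod_\omega(\varphi\psi_\omega)(x^\omega)\Big)\ne0,$$

where each $\psi_\omega$ is a product of functions that each omit a vertex of $I$. By (3), $O_{S,A'}(\varphi\psi_0)>0$. Since $S[A']$ has chromatic number $k-1$, induction gives $\mu_S(\varphi\psi_0\prod_{j\in A'}g_j)\ne0$ with $g_j$ omitting $j$. This is the inverse property for $A=A'\cup I$. ∎

Call a function a *clique product* on $H$ if it is a product of functions whose scopes are cliques of $H$.

**Lemma 5.** *If $f$ is a clique product on $H$ and $S=H-v$, then $M_vf$ agrees $\mu_S$-almost everywhere with a function measurable with respect to $\bigvee_{K\in\mathrm{Cl}(S)}\mathcal B_K$.*

*Proof.* Let $F$ be the conditional expectation of $M_vf$ given this $\sigma$-field. For $g$ with scope $V(S)$, put

$$\Lambda(g)=\mu_H(fg)-\mu_S(Fg).$$

This functional is continuous on $L^1(\mu_S)$ and vanishes on clique products on $S$. We must show that it vanishes everywhere.

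Suppose that $\Lambda(g)\ne0$ for a product $g=\prod_Bg_B$, where $g_B$ has scope $B$. Initially there is a single factor, with $B=V(S)$. Let $B$ be a largest scope that contains two nonadjacent vertices. No other remaining scope contains $B$, and no clique does.

Apply Lemmas 3 and 4 to the pair $(S[B],B)$, inside both $H$ and $S$. Replacing $g_B$ by $\tilde g_B$ changes neither term of $\Lambda(g)$. For the second term, we use that $F$ is an $L^1$ limit of sums of clique products. By continuity, we can then replace $g_B$ by a product with smaller scopes and keep $\Lambda(g)\ne0$. Repeating this leads to a clique product, which is a contradiction. ∎

### 5.3 Assembling the complex

From now on, vertex sets are subsets of $\mathbb N$, and $x_K$ lists the coordinates in $K$ in increasing order.

We first reduce to real-valued latent variables. For each $k$, start with the trivial algebra $\mathcal E_k\subset\mathcal B_{[k]}$. Consider the countably many triples $(H,v,f)$ in which

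$$f=\prod_{K\in\mathrm{Cl}(H)}\mathbf 1_{E_K}(x_K),\qquad E_K\in\mathcal E_{|K|}. \tag{7}$$

By Lemma 5, each $M_vf$ is almost everywhere measurable with respect to countably many sets, each with a clique of $H-v$ as its scope. Add these sets to the algebras, repeat countably many times, and take unions. The final algebras $\mathcal E_k$ are countable, so each $\sigma(\mathcal E_k)$ is generated by one function $\xi_k:X^k\to[0,1]$. Write $\xi_K=\xi_{|K|}(x_K)$. We have arranged that

$$M_vf\text{ is almost everywhere a function of }(\xi_K)_{K\in\mathrm{Cl}(H-v)},\text{ for every }f\text{ as in (7)}. \tag{8}$$

**Lemma 6.** *There are sub-probability transition kernels $p_1,p_2,\dots$ such that, for every $H$, the image of $\mu_H$ under $(\xi_K)_{K\in\mathrm{Cl}(H)}$ is*

$$\prod_{K\in\mathrm{Cl}(H)}p_{|K|}\big(d\xi_K\mid \xi_J:\emptyset\ne J\subsetneq K\big). \tag{9}$$

*Proof.* Let $p_1$ be the law of $\xi_1$, which has mass one. Suppose that $p_1,\dots,p_{k-1}$ have been chosen so that (9) holds for complete graphs with fewer than $k$ vertices.

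*Step 1: (9) holds for every $H$ with no $k$-clique.* We use induction on $v(H)$. If $H$ is not complete, choose nonadjacent $u,v$ and put $S=H-u-v$. A function of the form (7) factors as $f_Sf_uf_v$, according to whether a clique contains neither vertex, contains $u$, or contains $v$. By Lemma 1(ii),

$$\mu_H(f_Sf_uf_v)=\mu_S(f_S\cdot M_uf_u\cdot M_vf_v).$$

By (8), $M_uf_u$ is a function of $(\xi_K)_{K\in\mathrm{Cl}(S)}$. Formula (9) for $H-v$ and for $S$ then identifies it as the integral of $f_u$ against $\prod_{K\ni u}p_{|K|}$. The same holds for $v$. So (9) gives the correct integral for every function (7), and these integrals determine the measure.

*Step 2: uniform coordinates.* Attach an independent uniform variable $Z_J$ to each clique $J$ with $|J|<k$. Writing $p$ for $p_{|J|}$ given the variables of the proper subsets of $J$, put

$$U_J=p([0,\xi_J))+Z_J\,p(\{\xi_J\}).$$

When $\xi_J$ is distributed according to $p$, the image measure of $U_J$ is Lebesgue measure on $[0,p([0,1])]$, and $\xi_J$ is the $p$-quantile of $U_J$. By Step 1, in any graph with no $k$-clique the joint image measure of the $U_J$ is at most Lebesgue measure.

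*Step 3: the same bound holds on the boundary of a $k$-clique.* In this step $J$ ranges over nonempty proper subsets of $[k]$. Fix intervals $I_J\subseteq[0,1]$ of lengths $\ell_J>0$.

For $0\le j\le k$, let $\Gamma_j$ be the complete $k$-partite graph whose first $j$ classes have $m$ vertices and whose other classes have one. Number the vertices class by class. Consider the event that every clique with fewer than $k$ vertices has its variable $U$ in $I_J$, where $J$ is the set of classes that it meets. Let $T_j$ be the measure of this event under $\mu_{\Gamma_j}$ and the variables $Z$.

Let $\Gamma'_j$ be $\Gamma_j$ with class $j$ removed. It has no $k$-clique, so by Step 2 the corresponding event in $\Gamma'_j$ has measure at most

$$Q_j=\prod_{J\not\ni j}\ell_J^{\,m^{|J\cap[j-1]|}} .$$

The graphs $\Gamma_{j-1}$ and $\Gamma_j$ extend $\Gamma'_j$ by one copy and by $m$ copies of the same vertex. By Lemma 1(ii), $T_{j-1}$ and $T_j$ are the integrals, over the event in $\Gamma'_j$, of a nonnegative function and of its $m$-th power. Hölder's inequality gives $T_j\ge T_{j-1}^m/Q_j^{m-1}$.

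Put $L_j=\prod_J\ell_J^{\,m^{|J\cap[j]|}}$. Comparing exponents shows that $L_j=L_{j-1}^m/Q_j^{m-1}$. Hence $T_j/L_j\ge(T_{j-1}/L_{j-1})^m$. Since $T_k\le\tau(\Gamma_k)\le1$ and $|J|\le k-1$, we obtain

$$\Big(\frac{T_0}{L_0}\Big)^{m^k}\le\frac{T_k}{L_k}\le L_0^{-m^{k-1}}.$$

Letting $m\to\infty$ gives $T_0\le L_0=\prod_J\ell_J$. The intervals were arbitrary. So under $\mu_{K_k}$, the joint image measure of the $U_J$ is at most Lebesgue measure.

*Step 4: the kernel $p_k$.* Given numbers $U_J$, define the following recursion. A set $J$ is *alive* if all of its nonempty proper subsets are alive and $U_J$ is at most the total mass of its kernel. In that case, $\xi_J$ is the quantile of $U_J$ under that kernel.

By Lemma 1(i) and Step 2, almost everywhere under $\mu_{K_k}$ all nonempty proper subsets of $[k]$ are alive, and the recursion recovers their variables $\xi_J$. Under Lebesgue measure restricted to this event, the recursion produces the measure $\prod_{\emptyset\neq J\subsetneq[k]}p_{|J|}$. By Step 3, the image of $\mu_{K_k}$ under these $\xi_J$ has a density with respect to this measure, with values in $[0,1]$.

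Define $p_k$ to be this density times a regular conditional law of $\xi_{[k]}$ given the $\xi_J$. It is a sub-probability kernel, and (9) holds for $K_k$. This completes the induction. ∎

*Proof of Proposition 2.* Order $\mathbb N$ by independent uniform labels. Draw further independent uniform variables $U_J$ for all nonempty finite $J$. Run the recursion of Step 4 with all the kernels $p_k$, listing each set in the random order. Let $\Delta$ be the family of sets that are alive.

This family is closed under taking nonempty subsets, and it contains all singletons because $p_1$ has mass one. Its law is exchangeable. Given the order, the probability that $\mathrm{Cl}(H)\subseteq\Delta$ is the total mass of (9) for a relabelled copy of $H$. That mass is $\tau(H)$. ∎

## 6 Discussion

D'Amour and Airoldi obtained stable estimands by assuming that dyads are conditionally independent once the source of sparsity is set aside. For normalized motif estimands, under the hypotheses of Theorem 1, we have shown that a factorization of this kind follows from stability itself. It runs over cliques, and weights of every order can occur. A sparse graphon model keeps only the weights of order two. It can always match the triangle-free estimands, but it cannot represent parameters such as $\theta$ in Section 1.1.

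Several questions remain open. First, the theorem concerns estimands and gives no rates of estimation. Under (a) it applies even at bounded degree, but dense motifs are then too rare to be estimated by counting them in one sample. The proof also gives no explicit value of $L$ in Corollary 3.

Second, the representation applies in particular to sequences that meet its hypotheses and have the exact symmetry of Remark 1. Our construction, however, gives only asymptotic invariance. We do not know which clique models can be realized exactly.

Finally, Section 4.2 shows that further limits appear when (G) fails, and for arbitrary graphs at polynomial sparsity rates. Classifying those limits will require objects other than clique models.

## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis 11*, 581–598.

Bickel, P. J. and A. Chen (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *Proceedings of the National Academy of Sciences 106*, 21068–21073.

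Bickel, P. J., A. Chen, and E. Levina (2011). The method of moments and degree distributions for network models. *Annals of Statistics 39*, 2280–2301.

Bollobás, B. and O. Riordan (2009). Metrics for sparse graphs. In *Surveys in Combinatorics 2009*, 211–287. Cambridge University Press.

Borgs, C., J. T. Chayes, H. Cohn, and V. Veitch (2019). Sampling perspectives on sparse exchangeable graphs. *Annals of Probability 47*, 2754–2800.

Borgs, C., J. T. Chayes, H. Cohn, and Y. Zhao (2019). An $L^p$ theory of sparse graph convergence I. *Transactions of the American Mathematical Society 372*, 3019–3062.

Caron, F. and E. B. Fox (2017). Sparse graphs using exchangeable random measures. *Journal of the Royal Statistical Society B 79*, 1295–1366.

Chung, F. R. K., R. L. Graham, and R. M. Wilson (1989). Quasi-random graphs. *Combinatorica 9*, 345–362.

Conlon, D., J. Fox, and Y. Zhao (2015). A relative Szemerédi theorem. *Geometric and Functional Analysis 25*, 733–762.

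D'Amour, A. and E. Airoldi. Misspecification, sparsity, and superpopulation inference for sparse social networks. Manuscript.

Elek, G. and B. Szegedy (2012). A measure-theoretic approach to the theory of dense hypergraphs. *Advances in Mathematics 231*, 1731–1772.

Gowers, W. T. (2007). Hypergraph regularity and the multidimensional Szemerédi theorem. *Annals of Mathematics 166*, 897–946.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Kunszenti-Kovács, D., L. Lovász, and B. Szegedy (2024). Subgraph densities in Markov spaces. *Advances in Mathematics 437*.

Loeb, P. A. (1975). Conversion from nonstandard to standard measure spaces and applications in probability theory. *Transactions of the American Mathematical Society 211*, 113–122.

Lovász, L. and B. Szegedy (2006). Limits of dense graph sequences. *Journal of Combinatorial Theory B 96*, 933–957.

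Sah, A., M. Sawhney, J. Tidor, and Y. Zhao (2021). A counterexample to the Bollobás–Riordan conjectures on sparse graph limits. *Combinatorics, Probability and Computing 30*, 796–799.

Towsner, H. (2018). An analytic approach to sparse hypergraphs: hypergraph removal. *Discrete Analysis*.

Veitch, V. and D. M. Roy (2015). The class of random graphs arising from exchangeable random measures. arXiv:1512.03099.

Wegner, F. J. (1971). Duality in generalized Ising models and phase transitions without local order parameters. *Journal of Mathematical Physics 12*, 2259–2272.
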